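# The Complexity of Adaptive Probing and Scheduling with Hierarchical Beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before transmitting, a millimeter-wave client spends airtime probing access points and then successively narrower beams. Xu, Zhang and Zheng formulated the resulting tradeoff for one level of probing and solved the adaptive problem for Bernoulli link rates. We study joint access point and beam selection. The beams form a forest of depth $L$, all outcomes are independent, and probing for time $t$ leaves a fraction $h(t)$ of the throughput. We determine when near-optimal adaptive policies can be computed efficiently. For every fixed depth and arbitrary rate distributions, we give an additive approximation scheme whose dependence on the accuracy is a tower of exponentials of height $O(L)$. For linear overhead, height $\Omega(L)$ is necessary unless P = NP. For every smooth $h$ that is not an exponential, a constant additive error is NP-hard to achieve at depth $\log^*N+O(1)$, where $N$ is the input size. Hence, when data is sent on probed beams, exponential discounting is the only overhead that admits an approximation scheme at all depths, unless P = NP. The same depth threshold governs efficient online learning.

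## I. Introduction

A client in a dense millimeter-wave (mmWave) WLAN learns the quality of a link by probing it, and each probe shortens the time left for data. Xu, Zhang and Zheng [1] model this by scaling the rate of the chosen access point (AP) by $1-k/K$ after $k$ probes. They find an optimal adaptive policy for Bernoulli rates, give no guarantee for adaptive probing under general rates, and name joint AP and beam selection as a further application.

Beam selection is usually hierarchical [2]. A wide beam is tested first, and its narrower sub-beams are tested only if it is not blocked. A controller must therefore decide when to refine a beam, when to return to another AP, and when to transmit.

There is good reason to expect this problem to be tractable. Independent trees are searched optimally by a priority rule when time is discounted exponentially [5], [6] or charged additively [11]. Flat probing problems have approximation schemes even under a hard budget [14], [15]. Moreover, two subtrees interact only through the elapsed time and the best rate found, and a smooth objective is insensitive to small changes in either.

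We show that this expectation is correct for bounded depth, and that it fails at a depth that grows extremely slowly. Our contributions are as follows.

- For every fixed depth, we give an additive approximation scheme against the optimal fully adaptive policy, for arbitrary rate distributions and probing times (Theorem 1).
- For every smooth non-exponential overhead, including the linear overhead of [1], we prove that a constant additive error is NP-hard to achieve at depth $\log^*N+O(1)$ (Theorem 2). This is a computational converse to the index theorem for branching bandits.
- For linear overhead, we show that the best possible dependence on the accuracy is a tower of height between $L-O(1)$ and $2L+O(1)$, unless P = NP (Theorems 1 and 3).
- We derive the corresponding positive and negative results for efficient learning with unknown distributions (Corollary 2).

## II. Related Work

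**Multi-armed bandits:** Priority rules are optimal for discounted search [4] and for branching bandits [5], [6]. Berry and Fristedt [8] show that the index theorem depends on geometric discounting. This leaves open whether other efficient policies do nearly as well, and Theorem 2 excludes them for search in forests. Constant-factor approximations are known for finite-horizon bandits with explicitly listed arm states [9], [10]. In our model, one AP has exponentially many states and may be revisited arbitrarily often. General reductions convert offline probing algorithms into learners [17]–[19]. They inherit the error of the offline algorithm, which is the quantity we study.

**Decision-making with probes:** The closest model is that of Boodaghians et al. [11]. They solve Pandora's problem on forests with additive costs, and prove hardness of approximation when a matroid constraint is added or the forest is replaced by a DAG. Our hard instances have neither feature. For flat instances, Fu, Li and Xu [14] and Segev and Singla [15] give approximation schemes for closely related objectives, so the new content of Theorem 1 is mainly at depth two and beyond. Our scheme borrows the idea of grouping short probes into blocks from [12]–[14]. Unlike those works, it must handle probes that become available at random during the search. The recursive polynomial hashing in our lower bound adapts an idea from interactive authentication [20], [21].

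**Beam training:** Hussain and Michelusi [3] prove that bisection is optimal in a single-link alignment model. The model of [1] is extended to user-resource assignment in [16].

## III. System Model and Problem Formulation

### A. Hierarchical probing

The beams form a rooted forest. Roots represent APs, and data is sent on leaves. The *depth* $L$ is the largest number of beams on a root-to-leaf path.

Probing beam $b$ takes time $c_b>0$. An internal beam is *clear* with probability $p_b$ and *blocked* otherwise. A leaf has a rate $Y_b\in[0,1]$ with finite support and mean $\mu_b$. These variables are mutually independent and do not change within a round. A beam can be probed if it is a root or if its parent has been probed and found clear. The probe reveals its state or rate.

A policy probes adaptively, stops after some total time $t$, and plays a leaf $b$. Its throughput is $h(t)Y_b$ if all ancestors of $b$ are clear, and zero otherwise. We consider two play rules.

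- Under *probed play*, the leaf must have been probed. If no leaf was probed, the throughput is zero.
- Under *free play*, any leaf may be played.

We write $V(\pi)$ for the expected throughput of policy $\pi$, and OPT for its maximum. The input lists all beams with rational data and has length $N$.

### B. Overhead functions

An *overhead function* is a nonincreasing Lipschitz function $h:[0,\infty)\to[0,1]$ with $h(0)=1$ and limit $0$ that is twice continuously differentiable wherever it is positive. It is fixed and is not part of the input. The *linear* overhead is $(1-t)^+$, and an *exponential* overhead is $e^{-\lambda t}$ with $\lambda>0$. The offline adaptive problem of [1] has depth one, linear overhead, free play, and $c_b=1/K$.

A policy is *$\varepsilon$-optimal* if $V(\pi)\ge \mathrm{OPT}-\varepsilon$. Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{i+1}(x)=2^{\mathrm{tow}_i(x)}$. Upper bounds on running time count arithmetic operations and evaluations of $h$.

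## IV. The Offline Case

In this section all distributions are known. We recall the exponential case, then treat bounded depth, and finally prove the lower bounds.

### A. The offline problem with exponential overhead

The following is a case of the branching bandit theorem [5]. We include the argument of Tsitsiklis [7] to make the running time explicit.

**Proposition 1.** *With exponential overhead and probed play, an optimal policy can be computed in polynomial time at every depth.*

*Proof.* Regard each action as a job $i$ that earns expected reward $r_i$, discounts the future by a factor with mean $\beta_i<1$, and releases other jobs. A probe has $(r_i,\beta_i)=(0,e^{-\lambda c_b})$. A leaf showing rate $y$ releases a transmission job with parameters $(y,0)$.

Let $i$ maximize $r_i/(1-\beta_i)$, and let $\rho$ be the maximum. Suppose that $i$ is available but a policy first runs other jobs, with total discounted reward $r$ and total discount $\beta$. If the policy never runs $i$, append it at the end. Telescoping gives $\mathbb E r\le\rho(1-\mathbb E\beta)$. Moving $i$ to the front therefore changes the value by
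$$r_i(1-\mathbb E\beta)-(1-\beta_i)\mathbb E r\ge0 .$$

So $i$ can be merged into the job that releases it, or into a fictitious starting job. The parameters of that job change by $\theta r_i$ and $-\theta(1-\beta_i)$, where $\theta$ is the expectation of its discount times the indicator that it releases $i$. A merged job is a connected piece of the job forest, so by independence one bottom-up pass computes $\theta$. Repeating until no job remains gives an optimal policy. ∎

### B. The offline problem with bounded depth

Let $t_\varepsilon\ge1$ satisfy $h(t_\varepsilon)\le\varepsilon/2$. For linear overhead, $t_\varepsilon=1$.

**Theorem 1.** *For every overhead function and either play rule, one can estimate OPT within $\varepsilon$, and compute and execute an $\varepsilon$-optimal policy, in time*
$$\mathrm{tow}_{2L+1}\big(\mathrm{poly}(Lt_\varepsilon/\varepsilon)\big)\cdot\mathrm{poly}(N).$$

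Measure time in units of $t_\varepsilon$, replace $h$ by $(h-h(1))^+$, and rescale. It then suffices to obtain error $O(L\varepsilon)$ when $h$ is nonincreasing, 1-Lipschitz and zero on $[1,\infty)$, and $1/\varepsilon\ge2$ is an integer. Any policy can be stopped without loss before its time exceeds 1, and we always do so.

**Item systems.** An *item* has a height, a probing time $c\in(0,1]$, a *default value* $m\in[0,1]$, and a random *yield*, which is a multiset of items of smaller height. A random multiset of items is available at the start. Probing an item removes it and makes an independent draw of its yield available. Stopping at time $t$ earns $h(t)$ times the largest default value of an available item. The available multiset and the elapsed time form a Markov state, so side information about the past does not change the optimum.

A beam forest is an item system as follows.

- An observed rate $y$ is an item of height 0 with time 1, default $y$ and empty yield.
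- A leaf has height 1 and yields its rate.
- An internal beam $b$ has height one more than its highest child. It yields all its children with probability $p_b$, and nothing otherwise.

Times above 1 are reduced to 1. Under probed play, beams have default 0. Under free play, a leaf has default $\mu_b$, and an internal beam has $p_b$ times the largest default of a child.

Below we define numbers $1=\delta_0>\delta_1>\dots>\delta_L$ that depend only on $\varepsilon$, with $\delta_1\le\varepsilon$. An item of height $j$ is *short* if its time is less than $\delta_j^2$.

We first set the default of every short item to 0. A policy that would have used such a default can probe the beam, move to its best child, and repeat until it reaches an item that is not short. This preserves the expected default and takes time at most $L\varepsilon$. We then round all defaults down to multiples of $\varepsilon$. These two changes reduce OPT by at most $(L+1)\varepsilon$.

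**Compressing one height.** We process the heights $j=1,\dots,L$ in order. After step $j$, every item of height at most $j$ belongs to a finite *catalog* $\mathcal C_j$, which depends only on $\varepsilon$ and $j$, and has time at least $\delta_j^2$. The catalog $\mathcal C_0$ consists of the rounded rates.

Consider step $j$, and let $U=\delta_{j-1}^{-2}+1$. A policy probes fewer than $U$ items of $\mathcal C_{j-1}$ and uses the default of at most one more. We may therefore truncate each height-$j$ yield to at most $U$ copies of each catalog item without changing the optimum.

Call a nonempty truncated yield a *bundle*. There are $J=(U+1)^{|\mathcal C_{j-1}|}-1$ bundles. An item of height $j$ is now described by $c$, $m$ and the probability $p_a$ of each bundle $a$. Put
$$B=JU,\quad R=\frac{JB}{\varepsilon},\quad \Lambda=JR^J,\quad \Theta=\Big(\frac\Lambda\varepsilon+1\Big)^J,\quad \delta=\delta_j=\Big(\frac{\varepsilon}{\Theta\Lambda B}\Big)^3 .$$

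Take a short item of height $j$. One of the $J+1$ intervals $(R^k,R^{k+1}]$, $0\le k\le J$, contains none of its $J$ ratios $p_a/c$. Call a bundle *fast* for this item if its ratio is above that interval, and *slow* otherwise. The total probability $\sigma$ of the slow bundles satisfies $\sigma\le\Lambda c$. For every fast bundle $a$,
$$c\le p_a/R,\qquad \sigma\le(\varepsilon/B)\,p_a. \tag{1}$$

Round the slow ratios down to multiples of $\varepsilon/J$, moving the lost probability to the empty yield. This preserves (1). It changes the yield by at most $\varepsilon c$ in total variation, and so changes the value of any policy by at most $\varepsilon$.

The item's *profile* is the vector $\lambda$ with $\lambda_a=p_a/c$ for slow $a$ and $\lambda_a=0$ for fast $a$. There are at most $\Theta$ profiles, and $\sum_a\lambda_a\le\Lambda$.

Let $I$ be the system obtained so far. To form $I'$, replace each short item of height $j$, at the moment it becomes available, by the results of two independent draws.

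- With probability $c/\delta$, it produces a *block*. This item has time $\delta$ and default 0, and yields bundle $a$ with probability $\delta\lambda_a$.
- It produces at most one *voucher*, namely a voucher for the fast bundle $a$ with probability $p_a/(1-\sigma)$. This item has time $\delta^2$ and default 0, and always yields $a$.

**Lemma 1.** *(a) $\mathrm{OPT}(I')\ge\mathrm{OPT}(I)-2\varepsilon$. (b) Any policy for $I'$ can be simulated in $I$ with loss $O(\varepsilon)$.*

*Proof.* In both parts we run a given policy *virtually*. We feed it outcomes with exactly the correct law and make real probes on its behalf. An item not involved in the replacement is really probed whenever the virtual policy probes it. We maintain the following invariant.

> (∗) For each item of $\mathcal C_{j-1}$, the number of copies really received is at least the minimum of $U$ and the number virtually received.

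This makes the required real probes possible. It also ensures that an item whose positive default is used at the end is really available.

(a) Run an optimal policy for $I$ virtually in $I'$. We may assume that the real policy is told which short items were replaced, and by what. The virtual policy does not see the replacement draws.

When the virtual policy probes a short item, probe its block if it has one. If the block yields a bundle, report that bundle. Otherwise report the bundle of the item's voucher, or the empty yield if there is no voucher. A slow bundle is reported with probability $(c/\delta)\delta\lambda_a=p_a$, and a fast one with probability $(1-\sigma)p_a/(1-\sigma)=p_a$, as required.

When a voucher for $a$ is reported, really probe it, unless $U$ vouchers for $a$ have already been probed. This maintains (∗) and takes total time at most $B\delta^2$.

The real time spent on blocks minus the virtual time spent on short items is a martingale. A short item contributes conditional variance at most $\delta c$, so the total variance is at most $\delta$. The loss is therefore at most $\sqrt\delta+B\delta^2\le2\varepsilon$.

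(b) Run the given policy virtually in $I$, and process the short items one at a time as they really arrive. Some of them are probed at once, and we call these *eager*. A bundle is *full* once eager probes have yielded it $U$ times. An arriving item is eager exactly when one of its fast bundles is not full. Every other short item joins a queue for its profile. The block draw of each item is made privately.

Certain events below are declared *failures*. After a failure the real run stops, and the virtual run continues with private randomness.

*Vouchers.* If an eager probe yields a fast bundle, issue the voucher for that bundle. If it yields nothing, issue no voucher. If it yields a slow bundle, declare failure and make the voucher draw privately. This gives the correct law. For a queued item, make the voucher draw privately, noting that all its fast bundles are full. In the absence of failure, a virtual probe of a voucher thus preserves (∗) with no real probe.

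Let $y_i$ be the conditional probability that eager probe $i$ yields a fast bundle that is not yet full. This happens at most $B$ times, so $\mathbb E\sum_i y_i\le B$. By (1),
$$\mathbb E\sum_{i\text{ eager}}c_i\le\varepsilon,\qquad \mathbb E\sum_{i\text{ eager}}\sigma_i\le\varepsilon. \tag{2}$$
These bound the extra time and the failure probability of the eager probes.

*Blocks of eager items.* Draw their yields privately, and declare failure if one is nonempty. By (2), this has probability at most $\varepsilon$.

*Blocks of queued items.* Suppose that the virtual policy probes such a block, with profile $\lambda$. If the items in that queue have total time at least $\delta$, the request is *served*. Remove items until their total time $x$ lies in $[\delta,\delta+\delta^2)$, probe them all, and consider only their slow outcomes.

The probability of exactly one slow outcome, equal to $a$, lies between $x\lambda_a(1-x\Lambda)$ and $x\lambda_a$. The probability of two or more is at most $x^2\Lambda^2/2$. This law is within $7\delta^2\Lambda^2$ of the block's law in total variation. Report a yield through a maximal coupling, and declare failure if the two differ. There are at most $1/\delta$ requests. In total, served requests add time at most $\delta$ and fail with probability at most $7\delta\Lambda^2\le7\varepsilon$.

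If the queue has total time less than $\delta$, the request is *unserved*. Draw the yield privately, and declare failure if it is nonempty. This has probability at most $\delta\Lambda$ per request.

It remains to count unserved requests. Fix a profile. Let $A$ be the total time of all items that have joined its queue, and let $Z$ be the number of blocks they produced. The process $\delta Z-A$, stopped when $A$ first reaches 3, is a martingale with variance at most $4\delta$. By the maximal inequality, it stays below $\delta^{1/3}$ except with probability $4\delta^{1/3}$.

Suppose that it does. Consider an unserved request, with $n_s\le1/\delta$ served and $n_u$ unserved requests for this profile so far. Then
$$A<n_s(\delta+\delta^2)+\delta\le n_s\delta+2\delta<3,\qquad (n_s+n_u)\delta\le\delta Z\le A+\delta^{1/3}.$$
Hence $n_u\delta\le3\delta^{1/3}$. Over all profiles, unserved requests fail with probability at most $\Theta(4+3\Lambda)\delta^{1/3}\le7\varepsilon$.

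Both the failure probability and the expected extra time are $O(\varepsilon)$, which proves (b). ∎

Every height-$j$ item of $I'$ has time at least $\delta^2$, so at most $\delta^{-2}$ of them are probed. Round their times up, and their bundle probabilities down, to multiples of $\delta^3$. This changes values by at most $(J+1)\delta\le\varepsilon$. Let $\mathcal C_j$ consist of $\mathcal C_{j-1}$ and all possible rounded items. Then
$$|\mathcal C_j|\le|\mathcal C_{j-1}|+(1/\varepsilon+1)(\delta^{-3}+1)^{J+1}.$$

**Algorithm 1: Offline hierarchical probing**

1. Form the item system, set the defaults of short items to zero, and round the other defaults.
2. For $j=1,\dots,L$, truncate the height-$j$ yields, round the slow ratios, replace short items by blocks and vouchers, and round into $\mathcal C_j$.
3. Truncate the initial multiset in the same way, and solve the final system by exhaustive dynamic programming.
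4. Execute the resulting policy through the $L$ simulations of Lemma 1(b). Reproduce each rounding and truncation by discarding the corresponding part of a yield.

*Proof of Theorem 1.* Each height changes the optimum by $O(\varepsilon)$, and each simulation loses $O(\varepsilon)$. The total error is $O(L\varepsilon)$.

When an internal beam is processed, each of its children has already been replaced by at most two catalog items, independently and with a known law. Its bundle probabilities are therefore found by one convolution per child. The same holds for the initial multiset.

Let $x_j=\max\{|\mathcal C_j|,1/\delta_j\}$, so that $x_0=1/\varepsilon+1$. In step $j$ we have $J\le2^{\mathrm{poly}(x_{j-1})}$ and $x_j\le2^{\mathrm{poly}(J)}$. Hence $x_L\le\mathrm{tow}_{2L}(\mathrm{poly}(L/\varepsilon))$. A policy for the final system makes at most $x_L^2$ probes, so line 3 takes time $2^{\mathrm{poly}(x_L)}$. The convolutions and simulations take time at most $2^{\mathrm{poly}(x_L)}\mathrm{poly}(N)$. ∎

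### C. Lower bounds for every other overhead

**Theorem 2.** *Let $h$ be any non-exponential overhead function. There is $\varepsilon_0>0$ such that, under either play rule, it is NP-hard to estimate OPT within $\varepsilon_0$. This holds for forests of depth $\log^*N+O(1)$ in which each leaf rate has only one nonzero value.*

**Theorem 3.** *Take the linear overhead, either play rule, and a fixed $L\ge7$. Unless P = NP, no algorithm estimates OPT within $\varepsilon$ on forests of depth at most $L$ in time $\mathrm{tow}_{L-7}(1/\varepsilon)\cdot\mathrm{poly}(N)$.*

Proposition 1 and Theorem 2 give a dichotomy.

**Corollary 1.** *Assume P ≠ NP and probed play. OPT can be estimated within every fixed $\varepsilon>0$ in polynomial time on all forests if and only if $h$ is exponential.*

Minimum vertex cover is APX-hard on cubic graphs [22]. Every cover of such a graph contains at least half its vertices. So there is $\gamma>0$ for which it is NP-hard to estimate the minimum cover size $\mathrm{vc}$ of an $n$-vertex cubic graph within $\gamma n$.

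The reduction has three parts. The leaves give a small bonus for holding two leaves with the same label. The subtrees make this bonus essentially attainable only by finding an edge whose two endpoint beams are both clear. The cheapest way to search for such an edge is to probe a vertex cover.

We use probed play until the end of the subsection. The constant $\eta>0$ is small and is fixed last, and $n$ is sufficiently large. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $h$ until $\eta$ is fixed.

#### 1) The leaves

Since $h$ is not exponential, $(\log h)''$ is nonzero somewhere. Hence there are a rational $t_0\ge0$ and $s_0>0$ such that
$$g(s)=h(t_0+s),\qquad \varphi=\log g$$
satisfy $\varphi'<0$ and $\varphi''\ne0$ on $[0,s_0]$. Place the whole construction below an always-clear root with probing time $t_0$, and count time from the end of that probe. The overhead is then $g$. For linear overhead we take $t_0=0$ and omit this root.

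Choose rationals $t,d\in(0,s_0/4)$, with $d<t$ if $\varphi''<0$ and $d>t$ if $\varphi''>0$. Put $a=t+d$. In both cases $\varphi(a)-\varphi(d)>\varphi(2t)-\varphi(t)$. So there are $u,v\in(0,1)$ with
$$ug(d)<vg(t),\qquad vg(2t)<ug(a). \tag{3}$$
Choose a rational $p<1$ so close to 1 that
$$V^*:=pvg(t)+(1-p)ug(a)>\max\{ug(d),vg(a)\}. \tag{4}$$

For an integer $M\ge2$ and a small rational $\omega>0$, let $w=\omega/M$. Let $\theta=\pm\frac12$ have the sign of $\varphi''$, and define
$$\Psi(y)=\log u+\varphi(a)+\frac{\varphi(a+(1+\theta)yw)-\varphi(a)}{1+\theta}.$$
There are two kinds of leaves, with labels in $\{0,\dots,M\}$.

- The *responder* $R_x$ has probing time $d+\theta xw$ and deterministic rate $u_x=\exp\big(\Psi(x)-\varphi(a+(1+\theta)xw)\big)$.
- The *pointer* $P_y$ has probing time $t+yw$. Its rate is $v_y$ with probability $p$ and 0 otherwise, where $v_y$ is defined by
$$pv_y\,g(t+yw)+(1-p)e^{\Psi(y)}=V^*. \tag{5}$$

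Finally, set
$$G=\tfrac14ug(a)|\varphi''(a)|w^2,\qquad \Gamma=(1-p)G,\qquad V_0=V^*-\Gamma,$$
$$\kappa=pv|g'(t)|+(1-p)u|g'(a)|,\qquad Cw^2=\frac{2\Gamma}{\kappa}+\frac{G}{u|g'(a)|}.$$
The constants $\kappa$ and $C$ depend only on $h$.

Let $s$ be the time a policy spends on internal beams before it first probes a leaf or stops. Let $\mathcal M$ be the event that all of the following occur:

- the first leaf probed is a pointer, and its rate is zero;
- the second leaf probed is a responder with the same label;
- at most $Cw^2$ time is spent on internal beams before the second leaf.

**Lemma 2.** *For every $\eta>0$ there is $\omega>0$ such that the following hold for every $M$ and every forest whose leaves are pointers and responders.*

*(a) Suppose that $s\le2\Gamma/\kappa$ and $|x-y|\le1$. Probing $P_y$, and then $R_x$ if the pointer has rate zero, earns at least $V^*-\Gamma(x-y)^2-\kappa s-\eta w^2$ in expectation.*

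*(b) Every policy satisfies $V(\pi)\le V_0+G\Pr(\mathcal M)-\mathbb E\min\{\kappa s,\Gamma\}+\eta w^2$.*

*Proof.* All $o(\cdot)$ terms refer to $\omega\to0$ and are uniform in $M,x,y$. In particular, $u_x=u+o(1)$ and $v_y=v+o(1)$, so the rates lie in $(0,1)$.

Fix $x$ and, for real $y$, let $\Delta(y)=\Psi(y)-\log u_x-\varphi(a+yw+\theta xw)$. Then $\Delta(x)=0$, and
$$\Delta'(y)=w\big[\varphi'(a+yw+\theta yw)-\varphi'(a+yw+\theta xw)\big]=(\tfrac12+o(1))|\varphi''(a)|w^2(y-x).$$
Integrating and exponentiating gives the throughput of $R_x$ when it is probed directly after $P_y$:
$$u_x\,g(a+yw+\theta xw)=e^{\Psi(y)}-(1+o(1))\,G\,(x-y)^2. \tag{6}$$
A delay $z\le Cw^2$ lowers this by $u|g'(a)|z+o(w^2)$. It lowers the throughput of a successful pointer by $v|g'(t)|z+o(w^2)$. Together with (5), this proves (a).

For (b), condition on the history up to the choice of the first leaf. If that leaf is a responder, or there is none, the throughput is at most $\max\{ug(d),vg(a)\}+o(1)$. By (4), this is below $V_0-\Gamma$.

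Now let the first leaf be $P_y$, and suppose that $s\le2\Gamma/\kappa$. If its rate is positive, any later leaf gives at most $\max\{vg(2t),ug(a)\}+o(1)$. By (3), it is then best to play $P_y$ at once.

If its rate is zero, we claim that the throughput is at most
$$e^{\Psi(y)}-u|g'(a)|s-G+G\mathbf 1_{\mathcal M}+o(w^2). \tag{7}$$
Playing another pointer, or a responder probed after the second leaf, gives at most
$$\max\{vg(2t),\,ug(a+\min\{t,d\})\}+o(1),$$
which is below $ug(a)$ by a constant. So we may assume that the policy plays its second leaf, and that this leaf is $R_x$. If $x\ne y$, or if $\mathcal M$ occurs, (7) follows from (6). Otherwise $x=y$ and the total delay exceeds $Cw^2\ge s+G/(u|g'(a)|)$, which again gives (7).

Averaging over the pointer's rate and using (5), the conditional value is at most $V_0-\kappa s+G\Pr(\mathcal M\mid\text{history})+o(w^2)$.

Finally, suppose that $s>2\Gamma/\kappa$. Since $g$ is nonincreasing, we may bound the throughput as if $s$ were $2\Gamma/\kappa$. The conditional value is then at most $V^*-2\Gamma+o(w^2)=V_0-\Gamma+o(w^2)$. ∎

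#### 2) The subtrees

For a constant gap, $M$ must be constant, whereas the name of an edge has about $\log n$ bits. The subtrees shorten names by repeated hashing.

Let $E$ be the edge set and let $r\ge1$. Put $k_r=\lceil\log_2|E|\rceil$ and $k_{j-1}=\lceil\log_2k_j\rceil$. We require $k_0\ge k^*$, where $k^*\ge5$ is an integer constant with
$$2^{k^*}\ge8\max\{C,1\}^2\eta^{-5}.$$
Then $2k_j\le k_{j+1}\le2^{k_j}$, and in particular $k_j\ge k_0+5j$. Let $\mathbb F_j$ be the field with $q_j=4^{k_j}$ elements.

Each level $j$ has a symbol set $\Sigma_j$. Distinct symbols $x\in\Sigma_j$ are assigned distinct polynomials $f_x$ over $\mathbb F_j$ of degree at most $2^{k_j}$.

- At level $r$, take $\Sigma_r=E$ and assign distinct constants.
- For $j<r$, take $\Sigma_j=\mathbb F_{j+1}^2\times\mathbb F_j$. Fix an injection $\iota_j$ from $\mathbb F_{j+1}^2$ into the polynomials over $\mathbb F_j$ of degree less than $2^{k_j}$. It exists because $2k_{j+1}\le k_j2^{k_j}$. Set $f_{(\alpha,\beta,\nu)}(X)=\nu+X\,\iota_j(\alpha,\beta)(X)$.

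For $x\in\Sigma_j$ with $j\ge1$, define
$$S(x)=\{(\alpha,f_x(\alpha),\nu):\alpha\in\mathbb F_j,\ \nu\in\mathbb F_{j-1}\}\subseteq\Sigma_{j-1}.$$
Its size is $\ell_j=q_jq_{j-1}$. Two distinct level-$j$ polynomials agree on at most $2^{k_j}$ points, so
$$|S(x)\cap S(x')|\le2^{-k_j}\ell_j\qquad(x\ne x'). \tag{8}$$
At level $r$ this intersection is empty. Also, for $j\ge2$, $x\in\Sigma_j$ and $z\in\Sigma_{j-2}$,
$$|\{y\in S(x):z\in S(y)\}|=\ell_j/q_{j-1}. \tag{9}$$
Indeed, $z\in S(y)$ prescribes one value of $f_y$, and for each $\alpha$ exactly one constant term $\nu$ achieves it.

Identify $\Sigma_0$ with a subset of $\{2,\dots,M\}$, and put $\lambda_j=2^j/\eta\le\ell_j$. The forest is built from the following beams. Every occurrence of a beam is a separate, independent copy.

- A *draw beam* $D_j(x)$, for $1\le j\le r$, is always clear and has time $\eta w^22^{-j}$. Its children are the beams $C_{j-1}(z)$ with $z\in S(x)$.
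- A *choice beam* $C_j(x)$, for $0\le j\le r$, has time $\eta w^2/(1+\sum_i\ell_i)$. It is clear with probability $\lambda_{j+1}/\ell_{j+1}$ if $j<r$, and always if $j=r$. For $j\ge1$, its children are the beams $D_{j-1}(z)$ with $z\in S(x)$.
- $D_0(z)$ is the pointer $P_z$. The only child of $C_0(z)$ is the responder $R_z$.
- At the top there is one *vertex beam* for each vertex, with time $\tau$, clear with probability $\zeta$. For each edge $e$, one endpoint has the child $D_r(e)$ and the other has the child $C_r(e)$.
- The leaves $P_0$ and $R_1$ are also placed at the top.

The rationals $\zeta$ and $\tau$ are chosen so that
$$\rho:=\zeta^2|E|\in[\tfrac12\sqrt\eta,\sqrt\eta],\qquad \tfrac12\Gamma\zeta^2\le\kappa\tau\le\Gamma\zeta^2. \tag{10}$$
The depth is at most $r+4$. The size is polynomial, since $\prod_j\ell_j\le16^{\sum_jk_j}\le16^{2k_r}=O(|E|^8)$.

Call an edge *good* if both its endpoints are clear. Let $W$ be the set of vertices that a policy probes before its first leaf, and let $\mathrm{cov}(W)$ be the number of edges meeting $W$.

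**Lemma 3.** *(a) After finding a good edge, a policy can make a pointer and a responder with equal labels available, with probability at least $1-\eta$ and in time at most $2\eta w^2$.*

*(b) Every policy satisfies $\Pr(\mathcal M)\le(1-p)\zeta^2\,\mathbb E\,\mathrm{cov}(W)+\eta$.*

*Proof.* (a) For the good edge $e$, probe $D_r(e)$ and $C_r(e)$. Given probed clear beams $D_j(x)$ and $C_j(x)$, probe the children of $D_j(x)$ until a clear $C_{j-1}(z)$ is found. Then take the child $D_{j-1}(z)$ of $C_j(x)$, and probe it if $j>1$. At level 0, both $P_z$ and $R_z$ are available.

The procedure fails with probability at most $\sum_je^{-\lambda_j}\le\eta$. Draw beams and choice beams each take total time at most $\eta w^2$.

(b) Follow the policy for as long as its time on internal beams is at most $Cw^2$. It probes at most $Q_j=C2^j/\eta$ draw beams of level $j$.

For the analysis, expose the states of all children of a draw beam when that beam is probed. These states are independent of everything seen or exposed earlier. A choice beam of level $j<r$ is *live* once it is exposed and clear. The beam $C_r(e)$ is live once its parent has been found clear. For $j<r$, the expected number of live level-$j$ beams is at most $\lambda_{j+1}Q_{j+1}$.

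A *link at level $j$* is a pair of live beams $C_j(z)$ and $C_{j+1}(x')$ with $z\in S(x')$. The link is *accidental* if the parent $D_{j+1}(x)$ of $C_j(z)$ has $x\ne x'$. There are no accidental links at level $r-1$, because the sets $S(e)$ are disjoint.

For $j\le r-2$, a link appears when the later of its two beams is exposed. This can happen in two ways.

- A beam $D_{j+1}(x)$ is probed. By (8), for each live beam of level $j+1$, the expected number of new accidental links is at most $\lambda_{j+1}2^{-k_{j+1}}$.
- A draw beam of level $j+2$ is probed. By (9), for each live beam of level $j$, the expected number of new links is $\lambda_{j+2}/q_{j+1}\le\lambda_{j+2}2^{-k_{j+1}}$.

Both bounds hold conditionally on the past, whichever beam the policy chooses. Hence the expected number of accidental links is at most
$$\sum_{j=0}^{r-2}2\lambda_{j+1}Q_{j+1}\lambda_{j+2}Q_{j+2}\,2^{-k_{j+1}}\le\frac{128C^2}{\eta^4}\sum_{j\ge0}16^j\,2^{-k_0-5(j+1)}=\frac{8C^2}{\eta^4\,2^{k_0}}\le\eta .$$

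Suppose that $\mathcal M$ occurs and there is no accidental link. Neither $P_0$ nor $R_1$ has a partner with the same label. So the parents of the two matching leaves form a link at level 0.

Consider a link $(C_j(z),C_{j+1}(x))$ with $j+1<r$. It is not accidental, so the parent of $C_j(z)$ is a probed copy of $D_{j+1}(x)$. The parent of that copy is a live beam $C_{j+2}(x'')$ with $x\in S(x'')$. Thus $(C_{j+1}(x),C_{j+2}(x''))$ is a link at level $j+1$.

Each link obtained in this way contains one ancestor of each of the two leaves. At level $r-1$, we conclude that the leaves descend from $D_r(e)$ and $C_r(e)$ for a single edge $e$. This edge is good. It meets $W$, since one endpoint is an ancestor of the first leaf.

When the policy first decides to probe an endpoint of a given edge, it has seen neither endpoint's state. The expected number of good edges meeting $W$ is therefore $\zeta^2\,\mathbb E\,\mathrm{cov}(W)$. Given the vertex states and the earlier history, the first pointer has rate zero with probability $1-p$. This proves (b). ∎

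#### 3) The value of the instance

**Lemma 4.** $\mathrm{OPT}=V_0+\Gamma\rho-\kappa\tau\cdot\mathrm{vc}\pm O(\eta w^2)$.

*Proof.* We have $\tau|W|\le s$, and (10) gives $\kappa\tau n\le\Gamma\rho\le\Gamma$. Hence $\kappa\tau|W|\le\min\{\kappa s,\Gamma\}$. Lemmas 2(b) and 3(b) now give
$$V(\pi)\le V_0+\mathbb E\big[\Gamma\zeta^2\mathrm{cov}(W)-\kappa\tau|W|\big]+O(\eta w^2).$$
Adding one endpoint of each uncovered edge to $W$ produces a cover, so $\mathrm{vc}\le|W|+|E|-\mathrm{cov}(W)$. Since $\Gamma\zeta^2\ge\kappa\tau$, the bracket is at most $\Gamma\rho-\kappa\tau\cdot\mathrm{vc}$. This proves the upper bound.

For the lower bound, probe a minimum vertex cover, and then all neighbors of its clear vertices. This takes expected time at most $(1+3\zeta)\tau\cdot\mathrm{vc}$ and finds every good edge. By inclusion-exclusion, a good edge exists with probability at least
$$\rho-\rho^2/2-3n\zeta^3=\rho-O(\eta),$$
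where we use $\zeta\le\eta$ for large $n$.

If there is a good edge, apply Lemma 3(a) to one such edge and use the resulting pair of leaves. If there is none, or the procedure fails, use $P_0$ and $R_1$. In all cases $s\le\tau n+2\eta w^2\le2\Gamma/\kappa$ for small $\eta$. Lemma 2(a) then gives value at least
$$V_0+\Gamma(\rho-O(\eta))-(1+3\zeta)\kappa\tau\cdot\mathrm{vc}-O(\eta w^2),$$
which is the claimed bound. ∎

*Proof of Theorems 2 and 3.* Round the rates to positive rationals within $\eta w^2$. This preserves Lemma 4.

We next cover free play. Take a leaf with time $c$ whose rate is $y>0$ with probability $p'$ and zero otherwise. Replace it by an internal beam with time $c$ that is clear with probability $p'$. Give this beam $k^2$ leaf children, each with time $k^{-3}$ and with rate $y$ with probability $1/k$ and zero otherwise.

A policy for the old forest can run in the new one and, at the end, sweep the children of the beam it would have played. It loses $O(1/k)$. Conversely, a policy for the new forest can be simulated in the old one by drawing the new leaves privately, and playing an unprobed new leaf earns at most $1/k$. With $k=\lceil1/(\eta w^2)\rceil$, Lemma 4 therefore holds under both play rules. The depth is now at most $r+5$.

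Since $|E|=3n/2$, (10) gives $\kappa\tau n\ge\Gamma\rho/3=\Omega(\sqrt\eta\,w^2)$. An estimate of OPT within $\varepsilon=\eta w^2$ thus determines $\mathrm{vc}$ within $O(\sqrt\eta)\,n$. Fix $\eta$ so that this is less than $\gamma n$. This also fixes $\omega$ and $k^*$.

For Theorem 2, let $r$ be the first number of iterations that gives $k_0\le2^{k^*}$. Then $k_0>k^*$ and $r\le\log^*|E|$. Both $k_0$ and $k_1$ are bounded by constants, so one constant $M$ serves for all graphs, and $\varepsilon_0=\eta w^2$ is a constant. The reduction uses only finitely many numbers derived from $h$, each to constant precision. No computability assumption on $h$ is needed.

For Theorem 3, take $r=L-5\ge2$ and $M=|\Sigma_0|+1$. For large $n$ we have $k_0\ge k^*$. For linear overhead, all the numbers involved can be computed to the required precision in polynomial time. Write $\log^{(i)}$ for the $i$-fold binary logarithm. Then $k_1=\lceil\log^{(r)}|E|\rceil$ and $|\Sigma_0|\le64^{k_1}$, so for large $n$,
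$$1/\varepsilon=O(M^2)=O\big((\log^{(r-1)}|E|)^{12}\big)\le\log^{(r-2)}|E| .$$
Hence $\mathrm{tow}_{L-7}(1/\varepsilon)\le|E|$, and the assumed algorithm would estimate $\mathrm{vc}$ within $\gamma n$ in polynomial time. ∎

**Remark 1.** The value of an efficiently executable policy can be estimated by sampling. Theorem 2 therefore also rules out efficiently computing and executing $(\varepsilon_0/2)$-optimal policies, unless NP = RP.

## V. The Online Setting

Now suppose that the forest and the probing times are known but the distributions are not. The states are drawn afresh in each of $T$ rounds, and there is a single context. The regret is $T\cdot\mathrm{OPT}$ minus the expected total throughput. A learner is *efficient* if it runs in time $\mathrm{poly}(N,T)$.

**Corollary 2.** *(a) Fix $L$ and $\varepsilon$, and suppose that any root-to-leaf path can be probed within one round. Some efficient learner has regret at most $2\varepsilon T+O(NT^{2/3}/\sqrt\varepsilon)$ on forests of depth $L$.*

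*(b) Let $h$ be non-exponential and let $\chi>0$. Unless NP = RP, no efficient learner has regret at most $\varepsilon_0T/2+\mathrm{poly}(N)\,T^{1-\chi}$ on all forests of depth $\log^*N+O(1)$.*

*Proof.* (a) Round observed rates down to multiples of $\varepsilon$. This costs at most $\varepsilon$ per round and leaves each beam with $l=O(1/\varepsilon)$ outcomes. For each leaf, spend $k=\lceil T^{2/3}\rceil$ rounds probing down its path until a blocked beam or the leaf is reached. Then run Algorithm 1 on the empirical distributions.

Let $z_b$ be the probability that all ancestors of $b$ are clear. The rounds of any one leaf at or below $b$ provide $\mathrm{Bin}(k,z_b)$ samples of $b$. If $z_b>0$, the total variation error $e_b$ of the estimate from these samples satisfies
$$\mathbb E e_b\le\mathbb E\sqrt{l/(1+\mathrm{Bin}(k,z_b))}\le\sqrt{l/(kz_b)}.$$
Couple the true and estimated models from the roots downward. They agree on all beams with clear ancestors, except with probability at most $\sum_bz_be_b$. This sum bounds the change in the value of every policy, and its expectation is at most $N\sqrt{l/k}$. The regret is therefore at most $Nk+2T(\varepsilon+N\sqrt{l/k})$.

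(b) Simulate the learner on an instance from Theorem 2 for a sufficiently large polynomial number of rounds. Its expected average throughput lies in $[\mathrm{OPT}-2\varepsilon_0/3,\ \mathrm{OPT}]$. Averaging independent runs estimates OPT within $\varepsilon_0$ with high probability. This gives NP ⊆ BPP, and hence NP = RP. ∎

In particular, for $\alpha\ge1-\varepsilon_0/2$, no efficient learner for hierarchical beams has $\alpha$-approximation regret $\mathrm{poly}(N)T^{1-\chi}$ in the sense of [1], unless NP = RP.

## VI. Conclusion

The tractability of joint AP and beam probing depends on the shape of the overhead and the depth of the hierarchy. With probed play, exponential overhead is solvable at every depth. Every other smooth overhead admits an additive approximation scheme at each fixed depth and is NP-hard to approximate at depth $\log^*N+O(1)$.

These are worst-case results. The scheme is not practical, the constant $\varepsilon_0$ is very small, and the hard instances use unequal probing times. We leave open the exact height of the tower, multiplicative guarantees when OPT is small, and the case of exponential overhead with free play.
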